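# Unbiased Subnetworks of Optimal Sparse Deep Networks under Conditionally Independent Shortcuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiasing by pruning presumes that a network trained on biased data has a good unbiased network inside it. Is this true, and can the inner network be optimal? We answer these questions for binary classification by ReLU networks of any depth and unrestricted width. The features are bounded and independent given the label, and the regularizer is an $\ell_q$ path penalty.

Under the exponential loss and for $q\le1$, every minimizer of the population objective computes a sum of one function per feature. For $q<1$ its wiring splits into disjoint modules. Up to its output bias, the invariant module is **exactly an optimal network for unbiased data**, at a rescaled penalty. With a data-dependent first-layer cost, this survives an unknown linear mixing of the features.

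For unmixed features, $q<1$ and a separable invariant task, we prove the exact split in two further settings: under cross-entropy with many i.i.d. shortcuts and discrete features, and under the exponential loss with a sample size logarithmic in the dimension. For discrete features, a separating invariant module can then be extracted without group labels. The exponent is sharp: for every $q>1$ the decomposition can fail.

## 1. Introduction

A classifier trained to detect a disease may learn to recognize the hospital's scanner instead. One response is to remove the part of the network that handles the shortcut. Zhang et al. [2] observed that biased networks contain subnetworks that generalize well. Park et al. [1] built a debiasing method on this observation. They asked whether a severely biased network contains an *optimal* unbiased subnetwork, and how to find it from biased data. Their theory treats a linear classifier in which one coordinate equals the label, so the subnetwork is present by construction.

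In a deep network, existence is itself the difficulty. Cutting the spurious inputs gives an invariant subnetwork, but it need not be a good one. Hidden units may mix the features, and the network may solve the real task differently for each value of the shortcut.

We show that sparsity rules this out. Throughout, labels are binary, features are independent given the label, depth is arbitrary and width is unrestricted.

1. **Existence and optimality (Theorem 1).** Under the exponential loss and an $\ell_q$ path penalty with $q\le1$, a population-optimal biased network can be pruned to an optimal unbiased network, adjusting only biases. The shortcuts only increase the effective penalty. For $q<1$, no unit that feeds the output mixes two features.
2. **Cross-entropy (Theorem 2).** For $q<1$, discrete features and a separable invariant task, the exact split also holds under the logistic loss, once there are enough i.i.d. shortcuts.
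3. **Finite samples and extraction (Theorem 3, Proposition 1).** For $q<1$, the exponential loss and a separable invariant task, empirical minimizers split exactly. The sample size is logarithmic in the dimension and polynomial in the inverse penalty. For discrete features and a small enough penalty, an error-free invariant subnetwork can be identified from biased data.
4. **Sharpness (Theorem 4).** The decomposition can fail for every $q>1$, including two-layer weight decay. For weight decay we prove an approximate substitute at every depth.

Except for the linear-mixing case of Theorem 1, features occupy separate input coordinates, as in [1, 2]. The learner is not told which ones. Our results concern minimizers and near-minimizers, and we do not claim that gradient descent finds them.

The starting point is a calculation in [1, Proposition 1], where the exponential loss of a linear classifier factorizes over features. We use this factorization to build a product-form certificate that no deep mixed unit can beat.

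## 2. Related works

**Spurious correlations.** Linear analyses explain why shortcuts are learned [7, 8] and when core features remain recoverable [9]. Qiu et al. [5] observed separate core and spurious subnetworks in experiments on Boolean tasks. LaBonte and Muthukumar [6] analyzed SGD for two-layer networks on XOR with a linear shortcut. They prove that an extreme shortcut dominates, and give preliminary evidence for disjoint subnetworks at moderate correlation.

**Debiasing frameworks.** Pruning methods [1, 2, 4] and last-layer retraining [10] rely on the biased network having learned the invariant feature. Strong lottery ticket theorems [11] assemble a target from random weights, so they do not address what training has learned.

**Modularity of neural architectures.** Modularity has been probed with masks [3] and linked to sparsity in multitask networks [14]. The closest theorems we know are those of Whittington et al. [12] and Dorrell et al. [13], for nonnegative linear autoencoders. We know of no earlier exact decomposition for nonlinear networks of arbitrary depth that identifies one module with the unbiased optimum.

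**Borrowed tools.** Path penalties and the convexity of unrestricted-width networks come from [15, 16, 17]. Our block-by-block comparison is the standard tensorization argument for transport distances [18]; see [19] for subadditivity in adversarial learning. The near-independence step in Theorem 2 follows ideas of Csiszár [20] and Marton [18]. Additivity of the range has been used for source separation [21] and in [13].

## 3. Theoretical insights

### 3.1. Problem setup

**Data.** The label $Y$ is uniform on $\{\pm1\}$. The features are blocks $Z_k\in[-1,1]^{d_k}$, $k=0,\dots,D$, of total dimension $d$. Block $Z_0$ is invariant and the others are spurious.

In the *training environment* the blocks are independent given $Y=\pm1$, with laws $P_k^\pm$. For $k\ge1$, the laws $P_k^+$ and $P_k^-$ are mutually absolutely continuous. Bias-conflicting samples are thus possible, though they may be arbitrarily rare. The support of $Z$ is a product $S=S_0\times\dots\times S_D$.

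In the *unbiased environment*, $(Z_0,Y)$ has the same law. Each spurious block is independent of everything else, with law $\frac12(P_k^++P_k^-)$.

**Networks.** A network $\theta$ has $L\ge1$ hidden ReLU layers of arbitrary finite widths, with unpenalized biases. Its output is $f_\theta=b+\sum_ja_ju_j$, where the $u_j$ are the last-layer units. A first-layer unit with weight vector $w$ has cost $c(u)=N(w)$. For deeper units and for the network, set

$$c(u)=\Big(\sum_v|W_{uv}|^q\,c(v)^q\Big)^{1/q},\qquad \Omega(\theta)=\sum_j|a_j|\,c(u_j).$$

We consider two kinds of input.

* *Aligned inputs:* $X=Z$ and $N(w)=\|w\|_q$. For $q=1$, $\Omega$ is the usual $\ell_1$ path norm. For $q=2$ and $L=1$, it is equivalent to weight decay.
* *Mixed inputs:* $X=MZ$ for an unknown injective matrix $M$, and $N(w)=\operatorname{range}(w^\top X)-\operatorname{sd}(w^\top X)$. The range is the maximum minus the minimum over the support, and sd is the standard deviation.

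Neither penalty refers to the blocks. The training objective is

$$F_\lambda(\theta)=\mathbb E\,\ell(Yf_\theta(X))+\lambda\,\Omega(\theta),\qquad\lambda>0,$$

where $\ell(t)=e^{-t}$ or $\ell(t)=\log(1+e^{-t})$. We write $F^{\rm unb}_\lambda$ for the same objective in the unbiased environment. A network is *$\delta$-optimal* if it is within $\delta$ of the infimum, and *optimal* if $\delta=0$. For $q\le1$, optimal networks exist whenever the support is finite (Lemma 2).

**Subnetworks.** A first-layer unit *reads* block $k$ if its pre-activation depends on $z_k$. For aligned inputs we take this to mean that it has a nonzero weight on that block. A deeper unit reads $k$ if it has a nonzero weight from a unit that does.

A network is *modular* if every unit joined to the output by a path of nonzero weights reads at most one block. Its *invariant module* is what remains after deleting the units that read spurious blocks.

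*Freezing* a network means fixing its spurious blocks at a point of their support. For aligned inputs this is a pruning operation: delete the weights leaving the spurious inputs, and add their contribution to the first-layer biases.

### 3.2. Motivating example

Consider the model of [1] with a nonlinear invariant feature. Let $Z_0$ be uniform on $\{\pm1\}^2$, and let $Y=\chi(Z_0)$ be the product of its coordinates. Each spurious $Z_k\in\{\pm1\}$ equals $Y$ with probability $p>3/4$. Use aligned inputs, $q\le1$ and the exponential loss. Let $1/\gamma\ge2$ be the least cost of computing $\chi$, and put

$$w=\tfrac12\log\tfrac p{1-p}-\operatorname{artanh}\gamma>0,\qquad\beta=\Big(\tfrac{4p(1-p)}{1-\gamma^2}\Big)^{D/2}.$$

For $\lambda=\gamma\beta e^{-\alpha}$ with $\alpha>0$, every optimal network computes

$$\alpha\,\chi(z_0)+w\sum_{k=1}^Dz_k \tag{1}$$

(Appendix A.6). For fixed $\alpha$, its unbiased accuracy tends to $1/2$ as $D\to\infty$. Yet pruning it leaves the perfect classifier $\alpha\chi$. The next theorem shows that this structure does not depend on the symmetry of the example.

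### 3.3. The unbiased network inside the biased one

We write $P[u]$ for the expectation of $u$ under $P$.

**Theorem 1** (Optimal unbiased subnetwork). *Take the exponential loss, $0<q\le1$, any $L$ and $\lambda$, and aligned or mixed inputs. There are continuous functions $f_k$ on $S_k$ with*

$$\beta:=\prod_{k=1}^D\big(P_k^+[e^{-f_k}]\;P_k^-[e^{f_k}]\big)^{1/2}\le1$$

*such that the following hold.*

1. *Every optimal network computes $\sum_{k=0}^Df_k(z_k)$ on $S$.*
2. *If $q<1$, every optimal network is modular. After a change of output bias, its invariant module is optimal for $F^{\rm unb}_{\lambda/\beta}$.*
3. *For aligned inputs, including $q=1$, every freezing of an optimal network is optimal for $F^{\rm unb}_{\lambda/\beta}$ after a change of output bias.*
4. *For aligned inputs, every $\delta$-optimal network has a freezing that is $C\delta$-optimal for $F^{\rm unb}_{\lambda/\beta}$ after a change of output bias. The constant $C$ depends on neither the network nor $\delta$.*

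No assumption is made on the invariant task, which may be nonlinear and noisy. Dataset bias moves the invariant module along the *unbiased* regularization path and has no other effect on it. Pruning can therefore fail only because the penalty $\lambda/\beta$ is too large for the invariant task, in which case the module may be empty.

The Bayes logit of conditionally independent features is additive, but that fact does not imply the theorem. It says nothing about wiring, and regularization can destroy additivity (Theorem 4).

### 3.4. Cross-entropy with many shortcuts

For the rest of Section 3, inputs are aligned, $q<1$, and $\kappa=2^{1/q}-2>0$. As in [1], the invariant feature determines the label. We quantify this as follows.

> **(M)** Some network reading only $Z_0$ has $\Omega\le1$ and $Yf\ge\gamma>0$ almost surely.

When $S$ is finite, we use three further quantities:

* $p_0$, the least positive probability under $P_0^\pm$;
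* $\eta$, the least positive probability under $P_k^\pm$ over $k\ge1$;
* $e_{\rm sp}$, the Bayes error of predicting $Y$ from $Z_1,\dots,Z_D$.

A function of $z_0$ *separates* if all its values on the positive class exceed all its values on the negative class. With a suitable threshold it then makes no errors, whatever the spurious features are.

The logistic loss does not factorize. Nevertheless, many shortcuts restore the exact split.

**Theorem 2** (Cross-entropy). *Assume (M) and that $S$ is finite. Let $Z_1,\dots,Z_D$ be i.i.d. given $Y$, each with $A$ possible values. Suppose that $D\ge3$ and*

$$(D-1)\gamma^2\kappa^2>2J,\qquad J:=\log\frac1{p_0}+A\log\frac{4D^2}\eta. \tag{2}$$

*Then for every $\lambda>0$, every optimal network under the logistic loss is modular. If $\lambda<\gamma p_0e_{\rm sp}$, its invariant module separates.*

Condition (2) holds for all large $D$, which is the regime considered in [1]. The theorem covers networks that are still biased. In the example of Section 3.2, take $q<1$, $p>4/5$ and $D$ large. The interval

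$$(4(1-p))^D<\lambda/\gamma<e_{\rm sp}/2 \tag{3}$$

is then nonempty. Throughout it, the optimal cross-entropy network misclassifies every input whose shortcuts all conflict with the label, while its invariant module is perfect (Appendix A.6).

### 3.5. Finitely many samples

An empirical distribution is not conditionally independent. Even so, the split remains exact.

**Theorem 3** (Finite samples). *Take the exponential loss, assume (M), and let $0<\lambda\le\gamma$. Put*

$$B=\frac{1+\log(\gamma/\lambda)}\gamma,\qquad \tau=\Big(\frac\gamma2\Big)^{1/(1-q)},$$

*and fix $0<\varepsilon<\gamma\kappa\tau/(2+\kappa\tau)$ and $0<\rho<1$. Draw $n$ training samples per class, where*

$$n\ge C\,4^L\,(e\gamma/\lambda)^{5/\gamma}\,\varepsilon^{-2}\log(2d/\rho)$$

*and $C$ is an absolute constant. With probability at least $1-\rho$, every minimizer of the empirical objective has the following properties.*

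1. *It is modular.*
2. *After a change of output bias, its invariant module is $\varepsilon\lambda_0$-optimal for $F^{\rm unb}_{\lambda_0}$. Here $\lambda_0=\lambda/\beta$, with $\beta$ computed from its own spurious modules by the formula in Theorem 1.*
3. *If $S$ is finite and $2\lambda B<p_0e_{\rm sp}$, its invariant module separates.*

Part 3 requires a small $\lambda$ when the shortcuts rarely fail. The sample size then grows polynomially in $1/(p_0e_{\rm sp})$, for fixed $\gamma$.

## 4. Debiasing by Component Pruning

An exact split turns the search over weight masks into a search over connected components. The following procedure uses neither group labels nor the block structure.

**Algorithm 1.**

1. Delete the units with no nonzero path to the output. Absorb the units with no nonzero path from the input into biases.
2. Remove the output node and find the connected components of the remaining graph of inputs and units. A component's output is $\sum a_ju_j$ over its last-layer units.
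3. Keep a smallest set of components whose summed output strictly separates the two classes in the biased sample.

**Proposition 1** (Extraction). *Let inputs be aligned and $S$ finite. Suppose the network is modular, and its invariant module separates and has $K$ components. Suppose the number of biased samples per class is at least*

$$\frac1{p_0\eta^K}\log\frac{2(D/\eta)^K}{p_0\rho}.$$

*Then, with probability at least $1-\rho$, Algorithm 1 returns a subnetwork that reads only $Z_0$ and separates.*

The search examines sets of at most $K$ components. For a connected invariant module, it simply tests each component alone. The selection step never needs a sample that conflicts with more than $K$ shortcuts at once.

## 5. Dependency on the penalty

**Theorem 4** (Beyond $q=1$). *Take aligned inputs and the exponential loss.*

1. *For every $q>1$ there is a finite training distribution with $D=1$ such that, for $L=1$ and all small $\lambda$, no optimal network computes an additive function on $S$.*
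2. *Let $L$ be arbitrary, and replace $\Omega$ by the sum of all squared weights. Let the spurious blocks have finite support and joint laws $P^\pm_{\rm sp}$. Put*
$$h=\tfrac12\log\frac{P^+_{\rm sp}}{P^-_{\rm sp}},\qquad\beta_*=\sum_z\sqrt{P^+_{\rm sp}(z)P^-_{\rm sp}(z)},$$
*and suppose a network of penalty $\Omega_h$ computes $h$. Then every $\delta$-optimal network has a freezing that is $(\lambda\Omega_h+\delta)/\beta_*$-optimal for $F^{\rm unb}_{\lambda/\beta_*}$ after a change of output bias.*

So $q=1$ is the exact boundary for Theorem 1(1). Under weight decay, the subnetwork loses at most the price of representing the shortcut.

## 6. Conclusion

For conditionally independent features, the exponential loss and a sparse path penalty, an optimal biased network contains an optimal unbiased network at every depth. Under the additional assumptions above, the split is exact for cross-entropy and for finite samples, and the invariant part can be found from biased data. Multiclass labels, nonlinear mixing and the dynamics of gradient descent remain open.

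## Appendix A. Proofs

### A.1. Block costs and an optimality certificate

Throughout this subsection, $q\le1$. Write a first-layer pre-activation as $\sum_kv_k^\top Z_k+b$. Define its block costs by $c_k=\|v_k\|_q$ for aligned inputs, and by $c_k=\operatorname{range}(v_k^\top Z_k)-\operatorname{sd}(v_k^\top Z_k)$ for mixed inputs. Extend $c_k$ to deeper units by the same recursion as $c$. A unit reads block $k$ exactly when $c_k(u)>0$. Put $\Omega_k(\theta)=\sum_j|a_j|c_k(u_j)$.

**Lemma 1.** *Let $u$ be any unit.*

*(a) Fixing all blocks except $k$ turns $u$ into a unit of cost $c_k(u)$ that reads no other block.*

*(b) On $S$, $|u(z)-u(z')|\le2\sum_kc_k(u)\mathbf 1\{z_k\ne z_k'\}$. Moreover, $u$ is $C_Sc_k(u)$-Lipschitz in $z_k$, where $C_S$ depends only on $S$.*

*(c) $c(u)\ge\sum_kc_k(u)$. If $q<1$ and $u$ reads at least two blocks, the inequality is strict.*

*(d) For aligned inputs, let $r=\max_kc_k(u)$ and $s=\sum_kc_k(u)-r$. Then $c(u)\ge r+s+\kappa s$ and $c(u)\ge(r^q+s^q)^{1/q}$.*

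*Proof.* (a) Move the fixed terms into the first-layer biases. For mixed inputs the remaining linear form is realizable, because $M^\top$ is surjective.

(b) In the first layer, use $\|v\|_1\le\|v\|_q$ for aligned inputs and $\operatorname{sd}\le\operatorname{range}/2$ for mixed inputs. For the Lipschitz bound in the mixed case, note that $v\mapsto\operatorname{range}(v^\top Z_k)$ is a norm on the span of $S_k-S_k$. Both bounds propagate through the layers, since ReLU is 1-Lipschitz and $\sum_v|W_{uv}|c_k(v)\le c_k(u)$.

(c) For aligned inputs, $c^q=\sum_kc_k^q$, which gives the claim.

For mixed inputs, start with the first layer. The range is additive on the product set $S$, and the standard deviation is subadditive. Equality with two nonconstant summands would make them affine functions of each other on $S$, which is impossible on a product set.

For a deeper unit, let $t_k=(|W_{uv}|c_k(v))_v$. Induction and the reverse Minkowski inequality give

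$$c(u)\ge\Big\|\sum_kt_k\Big\|_q\ge\sum_k\|t_k\|_q=\sum_kc_k(u).$$

Suppose $q<1$ and equality holds throughout. By induction, each $v$ with $W_{uv}\ne0$ reads at most one block. The $t_k$ then have disjoint supports, so $c^q=\sum_kc_k^q$. Equality forces at most one $c_k$ to be nonzero.

(d) Sort the block costs as $r_1\ge r_2\ge\cdots$. Write this vector as a nonnegative combination of indicators of initial segments. Reverse Minkowski gives

$$c(u)\ge\sum_ir_i\big(i^{1/q}-(i-1)^{1/q}\big)\ge r+(2^{1/q}-1)s.$$

The second bound follows from $\sum_{i\ge2}r_i^q\ge s^q$. ∎

In the unbiased environment, the loss of a network is the average of the losses of its freezings. By (a) and (c), freezing does not increase the penalty. Hence **$\inf F^{\rm unb}_\lambda$ may be taken over networks reading only $Z_0$.** The same argument applies to the squared-weight penalty.

**Lemma 2.** *On a finite input set, the functions of cost at most 1 form a compact set modulo constants. Optimal networks therefore exist whenever both labels have positive mass.*

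*Proof.* Let the set have $n$ points, and argue by induction on the layer. First-layer pre-activations of cost at most 1 form a compact set modulo constants.

By homogeneity, a later pre-activation of cost at most 1 has the form $\sum_vW_vv$ modulo constants, with $c(v)\le1$ and $\sum_v|W_v|^q\le1$. If it has more than $n$ terms, move $W$ along a linear dependence among them. Until a sign changes, $\sum_v|W_v|^q$ is concave and nonnegative. So one term can be removed without increasing it. Thus $n$ terms suffice, and these pre-activations form a compact set.

Biases may be confined to a bounded interval, since outside it the unit no longer changes modulo constants. The output layer is handled in the same way, with exponent 1. Finally, the cost and the output constant are bounded on sublevel sets of the objective. ∎

For a function $g$ on $S_k$, let $\|g\|_k$ be the infimum of $\liminf\Omega(\theta_i)$ over sequences of networks that read only block $k$ and converge uniformly to $g$. Placing networks side by side adds both their outputs and their costs. So $\|\cdot\|_k$ is a lower semicontinuous seminorm, possibly infinite, that vanishes on constants.

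Let $\nu$ be any law on $S\times\{\pm1\}$ that gives positive mass to both labels. The *additive problem* is

$$F_{\rm add}=\min_{f_0,\dots,f_D}\ \mathbb E_\nu\,\ell\Big(Y\sum_kf_k(Z_k)\Big)+\lambda\sum_k\|f_k\|_k .$$

The minimum is attained, by Lemma 1(b) and Arzelà–Ascoli. Side-by-side networks show that $\inf F_\lambda\le F_{\rm add}$.

Fix a minimizer $f^*=\sum_kf_k$, and put $\psi=-\ell'>0$. Optimality of the constant term shows that

$$m=\mathbb E_\nu[\psi(Yf^*)\mathbf 1\{Y=y\}]$$

is the same for both labels $y$. Define

$$Q^\pm(dz)=\frac{\psi(\pm f^*(z))\,\nu(dz,\pm1)}m,\qquad\Delta(u)=Q^+[u]-Q^-[u],\qquad\mu=\frac\lambda m .$$

From now on, "unit" means a last-layer unit of any network.

**Lemma 3** (Certificate). *Every unit reading at most one block satisfies*

$$|\Delta(u)|\le\mu\,c(u). \tag{4}$$

*Every network satisfies*

$$F_\lambda(\theta)-F_{\rm add}=R(f_\theta)+m\big(\mu\Omega(\theta)-\Delta(f_\theta)\big), \tag{5}$$

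*where*

$$R(f)=\mathbb E_\nu\big[\ell(Yf)-\ell(Yf^*)+\psi(Yf^*)\,Y(f-f^*)\big]\ge0 .$$

*If (4) holds for all units, then $\inf F_\lambda=F_{\rm add}$, and every optimal network equals $f^*$ $\nu$-almost surely. If in addition (4) is strict for units reading at least two blocks, then every optimal network is modular.*

*Proof.* The derivative of the loss at $f^*$ in direction $u$ is $-m\Delta(u)$. Perturbing $f_k$ to $f_k\pm tu$ gives (4). Perturbing it to $(1\pm t)f_k$ gives $\Delta(f_k)=\mu\|f_k\|_k$. Hence $F_{\rm add}=\mathbb E_\nu\ell(Yf^*)+m\Delta(f^*)$, which yields (5).

The last term of (5) equals

$$m\sum_j\big(\mu|a_j|c(u_j)-a_j\Delta(u_j)\big).$$

If (4) holds for all units, each summand is nonnegative. At an optimum, every summand and $R$ must then vanish. Strict convexity of $\ell$ gives $f_\theta=f^*$. A unit for which (4) is strict must have $a_j=0$. ∎

**Lemma 4** (Product certificates). *Let $\bar Q^\pm=\bigotimes_k\bar Q^\pm_k$ be product laws on $S$. Suppose $|\bar Q^+[u]-\bar Q^-[u]|\le\mu'c(u)$ for all units reading at most one block. Then every unit satisfies*

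$$|\bar Q^+[u]-\bar Q^-[u]|\le\mu'\sum_kc_k(u).$$

*Proof.* Replace $\bar Q_k^+$ by $\bar Q_k^-$ for $k=0,\dots,D$ in turn. At step $k$, condition on the other blocks. By Lemma 1(a), $u$ becomes a one-block unit of cost $c_k(u)$. Its mean therefore changes by at most $\mu'c_k(u)$. ∎

### A.2. Proof of Theorem 1

Since $f^*$ is additive and $\psi(t)=e^{-t}$, the laws $Q^\pm$ are products. By Lemma 4 and Lemma 1(c),

$$|\Delta(u)|\le\mu\sum_kc_k(u)\le\mu\,c(u)$$

for every unit. The last inequality is strict if $q<1$ and $u$ reads at least two blocks. Lemma 3 and continuity now give part 1 and modularity.

**Optimality of the subnetwork.** Minimizing the loss over the output bias gives

$$\bar{\mathcal L}(f):=\min_b\mathbb E\,e^{-Y(f+b)}=\big(P^+[e^{-f}]\,P^-[e^f]\big)^{1/2},$$

where $P^\pm$ are the class-conditional training laws. For any function $g$ of $z_0$, conditional independence gives

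$$\bar{\mathcal L}\Big(g+\sum_{k\ge1}f_k\Big)=\beta\,\bar{\mathcal L}(g). \tag{6}$$

Comparing $f^*$ with $f_0$ alone shows that $\beta\le1$.

Let $\theta$ be optimal. By part 1 and Lemma 1(a), fixing all blocks but $k$ yields a network $\theta_k$ of cost $\Omega_k(\theta)$ that computes $f_k$ up to a constant. Take any network $\vartheta$ reading only $Z_0$, and place it beside $\theta_1,\dots,\theta_D$. Optimality of $\theta$, identity (6) and Lemma 1(c) give

$$\beta\bar{\mathcal L}(f_\vartheta)+\lambda\Omega(\vartheta)+\lambda\sum_{k\ge1}\Omega_k(\theta)\ \ge\ F_\lambda(\theta)\ \ge\ \beta\bar{\mathcal L}(f_0)+\lambda\sum_{k\ge0}\Omega_k(\theta).$$

Cancel the common terms and divide by $\beta$. Any network that reads only $Z_0$, computes $f_0$ up to a constant and has cost $\Omega_0(\theta)$ is therefore optimal for $F^{\rm unb}_{\lambda/\beta}$, once its output bias is optimized. Every freezing is such a network. So is the invariant module when $q<1$. This proves parts 2 and 3.

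**Near-minimizers.** Write $f^*=g(z_0)+h(z)$, where $z$ now collects the spurious blocks. Allocate the constant so that $P^+[e^{-h}]=P^-[e^h]=\beta$. Write $Q^\pm=Q_0^\pm\otimes T^\pm$. By (6), $g$ solves the additive problem for block 0 alone at penalty $\lambda/\beta$. Its certificate has laws $Q_0^\pm$, mass $m/\beta$, and the same $\mu$.

Let $\theta$ be $\delta$-optimal. Let $\theta_z$ be its freezing at $z$, with $h(z)$ subtracted from the output. Put $\phi(t)=e^{-t}-1+t\ge0$ and $e_z=f_\theta(\cdot,z)-f^*(\cdot,z)$. Identity (5) for block 0 reads

$$\beta\big(F^{\rm unb}_{\lambda/\beta}(\theta_z)-\inf F^{\rm unb}_{\lambda/\beta}\big)=U_+(z)+U_-(z)+V(z),$$

where

$$U_\pm(z)=m\,Q_0^\pm[\phi(\pm e_z)],\qquad V(z)=m\big(\mu\Omega_0(\theta)-(Q_0^+-Q_0^-)[f_\theta(\cdot,z)]\big).$$

All three terms are nonnegative. We have $T^+[U_+]+T^-[U_-]=R(f_\theta)$. The proof of Lemma 4 gives

$$\Delta(f_\theta)\le T^+\big[(Q_0^+-Q_0^-)[f_\theta]\big]+\mu\sum_{k\ge1}\Omega_k(\theta),$$

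so $T^+[V]\le m(\mu\Omega(\theta)-\Delta(f_\theta))$.

By (5), the integral of $U_++U_-+V$ against the measure $\min(T^+,T^-)$ is at most $\delta$. This measure has mass $\omega>0$, by mutual absolute continuity, and it does not depend on $\theta$. Some $z$ therefore satisfies part 4 with $C=1/(\beta\omega)$. ∎

### A.3. Proof of Theorem 2

We first record two facts that hold for both losses.

Applying (4) to the network in (M) gives

$$\mu\ge2\gamma. \tag{7}$$

Next, let $S$ be finite and $f=g(z_0)+H(z)$, where $z$ collects the spurious blocks. Suppose $g$ does not separate. Choose $z_0^\pm$ in the two classes with $g(z_0^+)\le g(z_0^-)$, and put $t_z=g(z_0^+)+H(z)$. Since $\psi$ is decreasing and $\psi(t)+\psi(-t)\ge1$,

$$\mathbb E\,\psi(Yf)\ge\frac{p_0}2\sum_z\big(P^+_{\rm sp}(z)\psi(t_z)+P^-_{\rm sp}(z)\psi(-t_z)\big)\ge p_0\,e_{\rm sp}. \tag{8}$$

Now take the logistic loss. By convexity and symmetry, we may choose the additive minimizer in the form $f^*=g(z_0)+\sum_{k\ge1}h(z_k)$. The laws $Q^\pm$ are then exchangeable in the spurious blocks. We show that they are nearly products, uniformly in $g$ and $h$. We treat $Q=Q^+$; for $Q^-$, replace $f^*$ by $-f^*$.

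**Step 1: a density bound.** Let $P=P_1^+$, and let $g_{\min}$ be the minimum of $g$ on the positive class. For a probability vector $\pi$ on the $A$ values, define

$$G(\pi)=D\,\mathrm{KL}(\pi\|P)-\log\psi\big(g_{\min}+D\,\pi[h]\big).$$

The function $-\log\psi(t)=\log(1+e^t)$ is smooth, convex and increasing. So $G$ has an interior minimizer $\pi^*$, and first-order optimality gives

$$G(\pi)\ge G(\pi^*)+D\,\mathrm{KL}(\pi\|\pi^*).$$

For a word $z=(z_1,\dots,z_D)$ with empirical distribution $\pi$, it follows that

$$P^{\otimes D}(z)\,\psi\Big(g_{\min}+\sum_kh(z_k)\Big)=\pi^{*\otimes D}(z)\,e^{D\,\mathrm{KL}(\pi\|\pi^*)-G(\pi)}\le\pi^{*\otimes D}(z)\,e^{-G(\pi^*)}. \tag{9}$$

We also need a lower bound on the normalizer of $Q$. Let $a_*$ minimize $h$. Round every other coordinate of $\pi^*$ down to a multiple of $1/D$, and give the remaining mass to $a_*$. Call the result $\pi^\circ$. Then $\pi^\circ[h]\le\pi^*[h]$, so the second term of $G$ does not increase.

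In the KL term, each rounded-down coordinate increases $x\log x$ by at most $(\log D)/D$. The coordinate $a_*$ increases $x\log(x/P(a_*))$ by at most $(A/D)\log(e/\eta)$. Hence

$$G(\pi^\circ)\le G(\pi^*)+A\log(eD/\eta).$$

The words with empirical distribution $\pi^\circ$ have total probability at least $(D+1)^{-A}e^{-D\,\mathrm{KL}(\pi^\circ\|P)}$ [23, Theorem 11.1.4]. Since $e(D+1)\le4D$,

$$P^+[\psi(f^*)]\ge p_0(D+1)^{-A}e^{-G(\pi^\circ)}\ge e^{-J-G(\pi^*)}.$$

Combining this with (9) and the monotonicity of $\psi$ gives

$$Q\le e^J\,P_0^+\otimes\pi^{*\otimes D}.$$

Among product laws, the product $\bar Q$ of the marginals of $Q$ minimizes $\mathrm{KL}(Q\|\cdot)$. Therefore $\mathrm{KL}(Q\|\bar Q)\le J$.

**Step 2: comparison on a unit.** For $0\le t<D$, let $I_t$ be the mutual information under $Q$ between $Z_{t+1}$ and $(Z_0,\dots,Z_t)$. The chain rule gives $\sum_tI_t\le J$. Exchangeability gives $I_0\le I_t$, so $I_0\le J/D$.

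Fix a unit $u$, with $r,s$ as in Lemma 1(d), and let $j$ be a block of cost $r$. Order the blocks with $j$ first, then block 0 if $j\ne0$, then the rest uniformly at random. Pass from $Q$ to $\bar Q$ by replacing each block's conditional law, given its predecessors, by its marginal law. Work from the last block back to the second.

By Lemma 1(b) and Pinsker's inequality, the step at block $k$ changes the mean of $u$ by at most $2c_k(u)\sqrt{I/2}$. Here $I$ is the mutual information between that block and its predecessors. For $k=0$, it equals $I_0$. For any other $k\ne j$, it equals $I_t$, with $t$ uniform on $\{0,\dots,D-1\}$ if $j=0$ and on $\{1,\dots,D-1\}$ otherwise. Averaging over the order and using Jensen's inequality gives

$$|Q[u]-\bar Q[u]|\le2\xi s,\qquad\xi=\sqrt{\frac J{2(D-1)}}.$$

The leading cost $r$ does not appear in this bound, which is what makes the split exact.

**Step 3: conclusion.** The laws $\bar Q^\pm$ have the same marginals as $Q^\pm$, so Lemma 4 applies to them with $\mu'=\mu$. Thus

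$$|\Delta(u)|\le\mu(r+s)+4\xi s .$$

By Lemma 1(d) and (7), $\mu c(u)\ge\mu(r+s)+2\gamma\kappa s$. Condition (2) says that $4\xi<2\gamma\kappa$. So (4) holds for all units, strictly when $s>0$. By Lemma 3, every optimal network is modular and computes $f^*$.

Finally, $\mathbb E\psi(Yf^*)=2\lambda/\mu\le\lambda/\gamma$. If this is less than $p_0e_{\rm sp}$, then $g$ separates by (8). ∎

### A.4. Proof of Theorem 3

Scale the network in (M) by $\gamma^{-1}\log(\gamma/\lambda)$. Its population and empirical objectives are both at most $\lambda B$. So it suffices to consider networks and additive solutions of total cost at most $B$. Lemma 1(b) gives $\gamma\le1$, so $B\ge1$.

**Step 1: uniform convergence.** Let $\mathcal G_0=\{z\mapsto w^\top z:\|w\|_1\le1\}$. Let $\mathcal G_l$ be the closed absolutely convex hull, in $C(S)$, of the functions

$$\mathrm{ReLU}(g+b)-\mathrm{ReLU}(b),\qquad g\in\mathcal G_{l-1},\ |b|\le1 .$$

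These functions are bounded by 1, so larger biases produce no new ones. By homogeneity, every network of cost at most 1 lies in $\mathcal G_L$ up to a constant.

The Rademacher complexities satisfy $\mathcal R_0\le\sqrt{2\log(2d)/n}$ and, by contraction, $\mathcal R_l\le2\mathcal R_{l-1}+4/\sqrt n$. Consider the products $e^{Bg}v$ with $g\in\mathcal G_L$ and $v\in\mathcal G_L\cup\{1\}$. Apply contraction to $e^{B(g-1)}$ and to the identity $4xy=(x+y)^2-(x-y)^2$. Symmetrization and McDiarmid's inequality [22] then give, with probability at least $1-\rho$,

$$\sup_{g,v,\pm}\big|(\hat P^\pm-P^\pm)[e^{Bg}v]\big|\le\zeta:=C'Be^B2^L\sqrt{\log(2d/\rho)/n}.$$

Here $\hat P^\pm$ are the empirical laws and $C'$ is absolute. Since $e^B=(e\gamma/\lambda)^{1/\gamma}$, the assumed sample size ensures that $\varepsilon':=4\zeta e^B\le\varepsilon/B$.

**Step 2: modularity.** Apply Lemma 3 to the empirical law, obtaining $f^*$, $\mu$ and $\hat\Delta$. Let $\Delta'$ be the corresponding difference for the probability laws proportional to $e^{\mp f^*}P^\pm$, which are products. Up to a constant, $f^*\in B\mathcal G_L$, and the resulting normalizers are at least $e^{-B}$. Step 1 therefore gives

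$$|\hat\Delta(u)-\Delta'(u)|\le\varepsilon'c(u)$$

for every unit. Applying Lemma 4 to $\Delta'$ with $\mu'=\mu+\varepsilon'$ gives

$$|\hat\Delta(u)|\le\mu(r+s)+2\varepsilon'c(u). \tag{10}$$

Suppose first that $s>\tau r$. Then $s\ge\tau(r+s)/2$, so Lemma 1(d) gives $c(u)\ge(r+s)(1+\kappa\tau/2)$. By (7) and (10),

$$\mu c(u)-|\hat\Delta(u)|\ge c(u)\Big(\frac{2\gamma\kappa\tau}{2+\kappa\tau}-2\varepsilon'\Big)>0 .$$

Suppose instead that $0<s\le\tau r$. Fix every block except the leading one. This changes $u$ by at most $2s$, so (4) gives $|\hat\Delta(u)|\le\mu r+4s$. On the other hand,

$$c(u)\ge(r^q+s^q)^{1/q}>r+s(s/r)^{q-1}\ge r+2s/\gamma .$$

By (7), we again have $|\hat\Delta(u)|<\mu c(u)$. Lemma 3 now proves part 1.

**Step 3: the invariant module.** For networks of cost at most $B$, Step 1 shows that the empirical version of $\bar{\mathcal L}$ has relative error at most $\varepsilon'/4$. An empirical minimizer $\hat\theta$ therefore satisfies

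$$\bar{\mathcal L}(f_{\hat\theta})+\lambda\Omega(\hat\theta)\le(1+\varepsilon')\inf F_\lambda\le\inf F_\lambda+\varepsilon\lambda. \tag{11}$$

Bound $\inf F_\lambda$ from above by replacing the invariant module of $\hat\theta$ with any network reading only $Z_0$. Apply (6), cancel the costs of the spurious modules, and divide by $\beta$. This gives part 2.

The right side of (11) is at most $2\lambda B$. Since $\psi=\ell$ for the exponential loss, (8) gives part 3. ∎

### A.5. Proofs of Proposition 1 and Theorem 4

**Proposition 1.** By modularity, each component with an output reads a single block. Consider all possible patterns formed by a label, a value of $Z_0$, and values of $\min(K,D)$ spurious blocks. There are at most $2(D/\eta)^K/p_0$ such patterns. Each has probability at least $p_0\eta^K$ given its label. By a union bound, all of them occur in the sample with probability at least $1-\rho$.

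The selected set has at most $K$ components, because the invariant module is a candidate. Its output therefore separates the classes on the entire training support. Fixing the spurious values shows that its invariant components already separate. By minimality, it has no other components. ∎

**Theorem 4(1).** Let $Z_0,Z_1\in\{-1,0,1\}$ be symmetric and i.i.d. given $Y$, with

$$\Pr(Z_k\ne0\mid Y=\pm1)=\pi_\pm,\qquad0<\pi_-<\pi_+<1-2^{1/q-1}.$$

Let $\lambda<(\pi_+-\pi_-)/4$, and suppose an optimal network $\theta$ is additive. The optimal function is unique, by averaging networks and strict convexity. Symmetry therefore gives $f_\theta=\alpha(|z_0|+|z_1|)+b$.

Define $Q^\pm,\Delta,\mu$ from $f_\theta$. Adding a unit, and rescaling the output weights, show respectively that

$$|\Delta(u)|\le\mu c(u)\ \text{ for all units},\qquad\Delta(f_\theta)=\mu\Omega(\theta).$$

The laws $Q^\pm$ are products. Write $t_\pm=Q^\pm(Z_k\ne0)$.

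If $\alpha=0$, then $\mu=2\lambda$, and the unit $\mathrm{ReLU}(z_0)$ violates the first condition. So $2\alpha(t_+-t_-)=\mu\Omega(\theta)>0$. A negative $\alpha$ would give $t_+>\pi_+>\pi_->t_-$, contradicting this. Hence $\alpha>0$ and $t_-<t_+<\pi_+$.

Let $\Lambda(f)$ be the mean of $f$ on $\{\pm1\}^2$ minus $f(0,0)$. A unit with weight vector $w$ satisfies $0\le\Lambda(u)\le\|w\|_\infty/2\le c(u)/2$. Since $\Lambda(f_\theta)=2\alpha$, we get $\Omega(\theta)\ge4\alpha$. Hence $\mu\le(t_+-t_-)/2$.

But the unit $u=\mathrm{ReLU}(z_0+z_1)$ has cost $2^{1/q}$ and satisfies

$$\Delta(u)=(t_+-t_-)\Big(1-\frac{t_++t_-}2\Big)>(t_+-t_-)\,2^{1/q-1}\ge\mu c(u).$$

This is a contradiction. ∎

**Theorem 4(2).** Let $T=\sqrt{P^+_{\rm sp}P^-_{\rm sp}}/\beta_*$. Let $\theta_z$ be the freezing at $z$, with $h(z)$ subtracted from the output. Since $P^\pm_{\rm sp}=\beta_*Te^{\pm h}$,

$$\mathbb E\,e^{-Yf_\theta}=\beta_*\sum_zT(z)\,\mathbb E\,e^{-Yf_{\theta_z}} .$$

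Freezing does not increase the squared weights, so

$$F_\lambda(\theta)\ge\beta_*\min_zF^{\rm unb}_{\lambda/\beta_*}(\theta_z).$$

Placing any invariant network beside the network for $h$ gives

$$\inf F_\lambda\le\beta_*\inf F^{\rm unb}_{\lambda/\beta_*}+\lambda\Omega_h .$$

The two inequalities prove the claim. ∎

### A.6. The example

Flipping either coordinate changes $\chi$ by 2. Lemma 1(b,c), with each coordinate treated as a block, gives $\gamma\le1/2$. Lemma 2 gives $\|\chi\|_0=1/\gamma$. Also $\|z_k\|_k=1$: a chain of always-active units gives the upper bound, and Lemma 1(b) gives the lower bound.

Average an additive minimizer over three kinds of symmetry:

* the map $z_0\mapsto-z_0$;
* permutations of the shortcuts;
* the simultaneous sign change of $f$, $Y$, one coordinate of $z_0$ and all shortcuts.

For either loss, this gives a minimizer of the form (1).

**Exponential loss.** The additive objective is

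$$e^{-\alpha}\big(pe^{-w}+(1-p)e^w\big)^D+\lambda\big(|\alpha|/\gamma+D|w|\big).$$

It is convex, and its gradient vanishes at the values given in Section 3.2. Theorem 1 then gives (1).

**Logistic loss.** Here $p_0=1/2$. Under (2) and (3), Theorem 2 gives $\alpha>0$. The identity $\Delta(\alpha\chi)=\mu\alpha/\gamma$ then gives $\mu=2\gamma$. By (4) and symmetry, $Q^+[z_1]\le\gamma\le1/2$.

Since $\log\psi$ is decreasing and 1-Lipschitz,

$$3\ge\frac{Q^+(z_1=1)}{Q^+(z_1=-1)}\ge\frac p{1-p}\min(1,e^{-2w}).$$

Thus $w>0$ and $pe^{-2w}\le3(1-p)$. If $\alpha\ge wD$, then

$$\lambda/\gamma=\mathbb E\psi(Yf^*)\le\mathbb E\,e^{-Yf^*}\le(pe^{-2w}+1-p)^D\le(4(1-p))^D,$$

contradicting (3). So $\alpha<wD$, and every fully conflicting input is misclassified.

Finally, Stirling's formula gives $e_{\rm sp}=(2\sqrt{p(1-p)})^{D+o(D)}$. Hence (3) is nonempty for $p>4/5$ and large $D$. ∎

## References

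[1] G. Y. Park, S. Lee, S. W. Lee, J. C. Ye. Training debiased subnetworks with contrastive weight pruning. CVPR 2023. arXiv:2210.05247.

[2] D. Zhang, K. Ahuja, Y. Xu, Y. Wang, A. Courville. Can subnetwork structure be the key to out-of-distribution generalization? ICML 2021.

[3] R. Csordás, S. van Steenkiste, J. Schmidhuber. Are neural nets modular? ICLR 2021.

[4] I. L. De Moura Matos et al. Bias in, bias out? Finding unbiased subnetworks in vanilla models. arXiv:2603.05582.

[5] G. Qiu, D. Kuang, S. Goel. Complexity matters: Dynamics of feature learning in the presence of spurious correlations. arXiv:2403.03375.

[6] T. LaBonte, V. Muthukumar. SGD provably prioritizes a shortcut spurious feature in the XOR model. arXiv:2606.30444.

[7] S. Sagawa, A. Raghunathan, P. W. Koh, P. Liang. An investigation of why overparameterization exacerbates spurious correlations. ICML 2020.

[8] V. Nagarajan, A. Andreassen, B. Neyshabur. Understanding the failure modes of out-of-distribution generalization. ICLR 2021.

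[9] H. Ye, J. Zou, L. Zhang. Freeze then train. AISTATS 2023. arXiv:2210.11075.

[10] P. Kirichenko, P. Izmailov, A. G. Wilson. Last layer re-training is sufficient for robustness to spurious correlations. ICLR 2023.

[11] E. Malach, G. Yehudai, S. Shalev-Shwartz, O. Shamir. Proving the lottery ticket hypothesis: Pruning is all you need. ICML 2020.

[12] J. Whittington, W. Dorrell, S. Ganguli, T. Behrens. Disentanglement with biological constraints. ICLR 2023.

[13] W. Dorrell et al. Range, not independence, drives modularity in biologically inspired representations. arXiv:2410.06232.

[14] B. Shi, Q. Ouyang, L. Qian. Sparsity-driven emergence of functional modularity in multitask neural networks. arXiv:2610.32153.

[15] B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. COLT 2015.

[16] Y. Bengio, N. Le Roux, P. Vincent, O. Delalleau, P. Marcotte. Convex neural networks. NIPS 2005.

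[17] F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.

[18] K. Marton. A simple proof of the blowing-up lemma. IEEE Trans. Inform. Theory, 1986.

[19] M. Ding, C. Daskalakis, S. Feizi. GANs with conditional independence graphs: On subadditivity of probability divergences. AISTATS 2021.

[20] I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. Ann. Probab., 1984.

[21] D.-T. Pham. Blind separation of instantaneous mixture of sources based on order statistics. IEEE Trans. Signal Process., 2000.

[22] P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. JMLR, 2002.

[23] T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
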